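\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Gc}{\mathcal G_c}
\newcommand{\FI}{\mathcal I}
\newcommand{\Sub}{\mathcal S}
\newcommand{\Nn}{\mathsf N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

\title{The memory--copy tradeoff of fermionic Gaussian tomography up to logarithms, and a Fisher budget linear in the quantum memory}
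\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin proved that measuring $k$ copies at a time saves at most a factor of order $k$ in the tomography of mixed fermionic Gaussian states. That bound requires all quantum information to be erased between blocks. We remove the requirement. A learner sees each copy once, keeps $q$ qubits coherent for as long as it likes, and has unlimited classical memory and adaptivity. For every $q\ge0$ and $\eps\le1/3600$, the number of copies with which it can learn all $m$-mode fermionic Gaussian states to trace distance $\eps$ is $m^4/(\eps^2\min\{m+q,m^2\})$, up to powers of $\log(m/\eps)$. The lower bound comes from a theorem about arbitrary finite-dimensional models at a state of full rank: on $N$ copies, the trace of the Fisher information is $O(N\Delta(q+1)\log^5(2N))$. Here $\Delta$ is the largest squared score of a one-copy outcome; for Pauli models at the maximally mixed state it equals the best single-copy Fisher trace. For fermions near the maximally mixed state the product $\Delta(q+1)$ improves to the sum $m+q$. The matching protocol couples many copies weakly to a small set of pointers and works for all Gaussian states, pure modes included.
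\end{abstract}

\section{Introduction}\label{sec:intro}

A mixed fermionic Gaussian state on $m$ modes is learned to trace distance $\eps$ from $\Theta(m^2/\eps^2)$ copies if they may all be measured together \cite{WW25,CFGLMWW26}, and from $\Theta(m^3/\eps^2)$ if they must be measured one by one \cite{Rub26a,Rub26c}. Rubin \cite{Rub26b} studied the range in between. He proved the lower bound $\Omega(m^3/(k\eps^2))$ for blocks of $k$ copies near the maximally mixed state, and showed that the Fisher information per copy of a small block really does grow linearly in $k$. He later attained this rate for $k\le m$ on states a fixed distance from the pure boundary \cite{Rub26c}. For unstructured states \cite{CLL24,KLMR26,NZ26} and for number-conserving Gaussian states near the vacuum \cite{Rub26b}, the gain is only $\sqrt k$.

These lower bounds add up the information of separate blocks, so they need the quantum memory to be emptied after each block. A device limited only by its number of qubits need not do this. With a few qubits it can correlate its first copy with its last, and its block size is then the length of the experiment. Such protocols are explicitly excluded from the bounds of \cite{Rub26a,Rub26b}. To our knowledge, once the memory can hold one copy, the only lower bound recorded for them in Gaussian tomography is the collective $\Omega(m^2/\eps^2)$.

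Our starting point is a coincidence in \cite{Rub26b}. A block of $k$ copies occupies $mk$ qubits, and its Fisher budget per copy is also of order $mk$. We prove that the number of qubits is what counts, however they are used. Write
\[
q_*=\min\{m+q,\ m^2\},\qquad L=\log(m/\eps),
\]
where $q$ is the number of qubits carried from one copy to the next.

\begin{enumerate}
\item[(i)] \emph{A Fisher budget for every full-rank model.} Theorem~\ref{thm:budget} bounds the Fisher trace of any $q$-qubit protocol on $N$ copies by $O(N(\Delta+b(q+1))\log^5(2N))$. The constant $\Delta$ is the largest squared score of a one-copy outcome. The constant $b$ controls the fluctuations and the non-commutativity of the score operators, and $b=3\Delta$ is always allowed. So in any model where single copies attain Fisher trace of order $\Delta$, a memory gains a factor at most linear in its number of qubits, up to the logarithms (Corollary~\ref{cor:universal}).
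\item[(ii)] \emph{The lower bound for fermions.} Near the maximally mixed state $\Delta=O(m)$, but $b$ is an absolute constant (Lemma~\ref{lem:fermion}). For $\eps\le1/3600$ this gives $N=\Omega(m^4/(\eps^2q_*L^5))$ (Theorem~\ref{thm:lower}). In particular, a memory holding any fixed number of copies, kept coherent for the whole run, improves on single-copy measurements by at most a power of $L$.
\item[(iii)] \emph{A matching protocol on all Gaussian states.} Theorem~\ref{thm:upper} attains $O(m^4L^4/(\eps^2q_*))$ with no assumption on the spectrum. Away from the pure boundary this already follows from the block protocol of \cite{Rub26c}. Near the vacuum it cannot, since blocks of $k\approx q/m$ copies gain only $\sqrt k$ there \cite[Thm.~5.5]{Rub26b}.
\end{enumerate}

For fixed small $\eps$ and $q=m^a$ with $1\le a\le2$, the copy complexity is therefore $m^{4-a+o(1)}$. Table~\ref{tab:rates} compares the models.

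\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Task & Single-copy & Blocks of $\le k$ copies & $q$ qubits (here)\\
\midrule
Gaussian states, $\|\Gamma\|_\op\le1-c$ & $\Theta(m^3)$ & $\Theta(m^3/\min\{k,m\})$ & $\tilde\Theta(m^4/q_*)$\\
All Gaussian states & $\Theta(m^3)$ & $\Omega(m^3/\min\{\sqrt k,m\})$ & $\tilde\Theta(m^4/q_*)$\\
Covariance of any state, $\|\cdot\|_F$ & $\Theta(m^3)$ & $\Theta(m^3/\min\{k,m\})$ & $\tilde\Theta(m^4/q_*)$\\
\bottomrule
\end{tabular}
\caption{Copy complexity times $\eps^2$ on $m$ fermionic modes, for $\eps$ below a constant. In the first row $0<c<1$ is fixed and all constants may depend on it. The tilde hides powers of $\log(m/\eps)$. The two middle columns are from \cite{Rub26a,Rub26b,Rub26c}.}
\label{tab:rates}
\end{table}

\paragraph{Credit.} The hard family and the passage from a Fisher budget to a copy bound are from \cite{Rub26a,Rub26b}. Learning with a bounded quantum memory was formalised by Chen, Cotler, Huang and Li \cite{CCHL21}. Lower bounds in models of this kind are known for other tasks, among them the estimation of observables \cite{CCHL21,CGY24,TS26,QMF26}, stabiliser testing and learning \cite{AS26}, and learning from classical samples \cite{LRZ23}. Chen, Gong and Zhou \cite{CGZ26} showed that blocks of $k$ copies gain at most a factor of order $k$ at high precision, which is the block counterpart of (i). For Pauli models $\Delta$ is, up to normalisation, the commutation index of \cite{KGKB25}.

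Replacing a quantum register by a maximally mixed one is a standard device, and the change of variables $(u+u')/\sqrt2$ is familiar from doubling proofs of Gaussian optimality \cite{Lie90}. The induction of Section~\ref{sec:budget} that combines them is, to our knowledge, new. In the upper bound, simultaneous pointer measurements go back to Arthurs and Kelly \cite{AK65}, and Sinha \cite{Sin25} used weakly coupled ancillas shared by many copies for shadow tomography. Peeling off large eigenvalues to turn Frobenius estimates into a $\chi^2$ estimate is the method of \cite{CHLLS23,FO24}.

\section{Setting}\label{sec:setting}

We follow the notation of \cite{Rub26b}. The Majorana operators $c_1,\dots,c_{2m}$ satisfy $\{c_a,c_b\}=2\delta_{ab}I$, and there are $p=m(2m-1)$ quadratics $B_{ab}=ic_ac_b$, $a<b$. The covariance $\Gamma$ of a state $\rho$ is the real antisymmetric matrix with $\Gamma_{ab}=\Tr(\rho B_{ab})$, and $\Gc$ is the class of Gaussian states with $\|\Gamma\|_\op\le1-c$. For $\theta\in\R^p$ put
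\begin{equation}\label{eq:family}
K_\theta=\sum_{a<b}\theta_{ab}B_{ab},\qquad\rho_\theta=e^{K_\theta}/\Tr e^{K_\theta}.
\end{equation}
After an orthogonal rotation of the Majoranas, $K_\theta=\sum_{j\le m}\lambda_jB_{2j-1,2j}$ with $\lambda_j\ge0$ and $\sum_j\lambda_j^2=\|\theta\|^2$. Hence $\|K_\theta\|_\op=\sum_j\lambda_j\le\sqrt m\,\|\theta\|$. Vector norms are Euclidean, and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. To learn a class to accuracy $\eps$ is to output, for each of its states, a state within trace distance $\eps$ with probability at least $2/3$.

\paragraph{The memory model.} A \emph{$q$-qubit protocol} has a register of dimension $D=2^q$ and receives $N$ copies in sequence. At step $i$ it applies an arbitrary instrument to the register and the $i$-th copy, obtaining a classical outcome $x_i$ and a new state of the register. The instrument may depend on $x_1,\dots,x_{i-1}$. The output is a function of the transcript $x=(x_1,\dots,x_N)$.

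Random choices and ancillas used within a step are part of the instrument. The preparation of the register and its final measurement are part of the first and last steps, and a protocol that stops early is padded with trivial steps. We write outcome sets as countable. In general, an instrument on a finite-dimensional system has a density with respect to the trace of its Choi measure, and the proofs are the same with integrals for sums and measurable choices of maximisers. A protocol on blocks of $k$ copies of an $m$-mode state is a $(k-1)m$-qubit protocol.

\paragraph{Scores.} Let $\rho_\theta$, $\theta\in\R^p$, now be any differentiable family of finite-dimensional states, and fix a point at which $\rho=\rho_\theta$ has full rank. Put
\[
R_j=\rho^{-1/2}(\partial_j\rho_\theta)\rho^{-1/2},\qquad R(u)=\sum_ju_jR_j,\qquad
\Delta=\max_{\|u\|=1}\|R(u)\|_\op^2=\max_\sigma\sum_j(\Tr\sigma R_j)^2,
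\]
the last maximum being over states. Note that $\Tr\rho R(u)=0$. An outcome with one-copy effect $E$ has score $(\Tr\sigma R_j)_j$, where $\sigma=\rho^{1/2}E\rho^{1/2}/\Tr(\rho E)$. So the Fisher trace of a one-copy measurement is at most $\Delta$. We write $\FI(\theta)$ for the Fisher information matrix of the transcript.

We import three results on fermionic states.

\begin{lemma}[{\cite[Lemmas 3.2, 3.3, Prop.~3.4]{Rub26a}}]\label{lem:whiten}
In the family \eqref{eq:family} with $\|\theta\|\le r_0=1/(10\sqrt3)$, there is a real $p\times p$ matrix $\mathcal T$ with $\|\mathcal T\|_\op^2\le2$ such that $R(u)=K_{\mathcal Tu}-\Tr(\rho_\theta K_{\mathcal Tu})I$.
\end{lemma}

\begin{lemma}[{\cite[Lemmas 6.1--6.3]{Rub26a}, \cite[Thm.~3.11 and its proof]{Rub26b}}]\label{lem:vantrees}
Let $0<\eps\le1/3600$ and $r=120\sqrt3\,\eps\le r_0$. If a measurement on $N$ copies learns $\{\rho_\theta:\|\theta\|\le r\}$ to accuracy $\eps$, then
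\[
\sup_{\|\theta\|\le r}\tr\FI(\theta)>\frac{p^2}{99\,r^2}\qquad\text{and}\qquad N>\frac{p}{99\,r^2}.
\]
\end{lemma}

For the first inequality, the cited lemmas turn $99$ independent runs into an estimator of $\theta$ with Bayes risk at most $0.08r^2$. The van Trees inequality would give risk above $0.09r^2$ if the Fisher trace of the $99$ runs were at most $p^2/r^2$ on the ball.

\begin{lemma}[{\cite[Thm.~2.3]{Rub26c}}]\label{lem:blocks}
Let $1\le k\le m$ and let $N$ be a multiple of $k$. Measurements on blocks of $k$ copies give an estimate $\bar\Gamma$ with $\E\|\bar\Gamma-\Gamma\|_F^2\le22m^3/(kN)$ for every $m$-mode state.
\end{lemma}

With $k=\min\{\lfloor q/m\rfloor+1,m\}$ this is a $q$-qubit protocol, and $km\ge q_*/2$.

\section{A Fisher budget for bounded quantum memory}\label{sec:budget}

In this section the family is arbitrary and $\rho$ has full rank. Call $b>0$ \emph{admissible} if
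\begin{align}
\Tr\big(\rho\,e^{R(u)}\big)&\le e^{b\|u\|^2}&&\text{for all }u,\label{eq:H1}\\
\big\|e^{R(u_1)}e^{R(u_2)}e^{R(u_3)}\big\|_\op&\le e^{b(\|u_1\|^2+\|u_2\|^2+\|u_3\|^2)}&&\text{whenever }u_1+u_2+u_3=0.\label{eq:H2}
\end{align}

\begin{theorem}[memory budget]\label{thm:budget}
There is an absolute constant $C$ such that, for every admissible $b$, every $q$-qubit protocol on $N$ copies satisfies
\[
\tr\FI(\theta)\le C\,N\,n^4\big(\Delta+n\,b\,(q+1)\big),\qquad n=\lfloor\log_2(2N)\rfloor .
\]
\end{theorem}

\begin{corollary}[every full-rank model]\label{cor:universal}
At any state of full rank, $\tr\FI(\theta)=O(N\Delta(q+1)\log^5(2N))$ with an absolute constant. For the model $\rho_\theta=(I+\sum_j\theta_jP_j)/d$ at $\theta=0$, where the $P_j$ are any non-identity Pauli strings in dimension $d$, the constant $\Delta$ is the largest Fisher trace of a one-copy measurement.
\end{corollary}

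\begin{proof}
We may assume $\Delta>0$, and we check that $b=3\Delta$ is admissible. The inequality $e^s\le s+e^{s^2}$ and $\Tr\rho R(u)=0$ give \eqref{eq:H1}. The power series of the product in \eqref{eq:H2} has no linear term. With $s=\sum_i\|R(u_i)\|_\op$, its norm is therefore at most $e^s-s\le e^{s^2}$, and $s^2\le3\Delta\sum_i\|u_i\|^2$.

In the Pauli model $R_j=P_j$. If $\sigma$ attains $\Delta$, the operators $P\sigma P/d$, over all $d^2$ Pauli strings $P$, form a POVM whose outcomes all have squared score $\Delta$.
\end{proof}

The proof of Theorem~\ref{thm:budget} is an induction over dyadic intervals of time. Resetting the memory in the middle of an interval costs $O(q)$ in a logarithmic moment generating function. Summed over all intervals these costs would be far too large. A Cauchy--Schwarz step halves the accumulated cost at each level, so that in the end $O(q)$ is paid only once per level.

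We pad the protocol to $N=2^n$ steps, which at most doubles $N$. We also rescale the parameter so that $b=\frac18$, which divides both $\Delta$ and $\tr\FI$ by $8b$. It then suffices to prove $\tr\FI=O(Nn^4(\Delta+n(q+1)))$. Expectations $\E$ refer to the true law of the transcript.

\subsection{Segments}

Let $J\subset\{1,\dots,N\}$ be a dyadic interval of length $t$, and fix the outcomes before $J$. The \emph{segment} $J$ is the measurement on the copies in $J$ that starts the register in the state $I/D$, runs the steps in $J$, and discards the register. Let $E_J(x_J)$ be its effects. For $E_J\ne0$ define
\begin{gather*}
\pi_J=\Tr(\rho^{\otimes t}E_J),\qquad\sigma_J=\frac{(\rho^{\otimes t})^{1/2}E_J(\rho^{\otimes t})^{1/2}}{\pi_J},\\
G_J(u)=\frac1{\sqrt t}\sum_{i\in J}R(u)^{(i)},\qquad\Psi_J(u)=\log\Tr\big(\sigma_Je^{G_J(u)}\big).
\end{gather*}
Since $e^{G_J(u)}=(e^{R(u/\sqrt t)})^{\otimes t}$, conditions \eqref{eq:H1} and \eqref{eq:H2} hold for $\rho^{\otimes t}$ and $G_J$ with the same $b=\frac18$.

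The first step prepares the register itself, so the segment $J=\{1,\dots,N\}$ is the whole protocol. Its score is $\sqrt N\,v_J$, where $v_J\in\R^p$ is defined by $u\cdot v_J=\Tr\sigma_JG_J(u)$.

The function $\Psi_J$ need not be convex, because the operators $G_J(u)$ do not commute. We first replace it by a convex function.

\begin{lemma}[convexification]\label{lem:convex}
There is a convex $\sqrt{t\Delta}$-Lipschitz function $\varphi_J$, determined by $\sigma_J$, such that for all $u$
\[
|\varphi_J(u)-\Psi_J(u)|\le\tfrac3{16}\|u\|^2,\qquad\varphi_J(u)\ge u\cdot v_J .
\]
In particular $\varphi_J(0)=0$.
\end{lemma}

\begin{proof}
Drop the subscript $J$. For $y\in\R^p$ let $\sigma_y=e^{-\Psi(y)}e^{G(y)/2}\sigma e^{G(y)/2}$, which is a state. Define $v(y)$ by $u\cdot v(y)=\Tr\sigma_yG(u)$, so that $\|v(y)\|\le\sqrt{t\Delta}$.

By \eqref{eq:H2}, the operator $M=e^{-G(u)/2}e^{G(y)/2}e^{G(u-y)/2}$ satisfies
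\[
\log\|M\|_\op^2\le\tfrac1{16}\big(\|u\|^2+\|y\|^2+\|u-y\|^2\big)\le\tfrac3{16}\big(\|u\|^2+\|y\|^2\big).
\]
The inequality $MM^\dagger\preceq\|M\|_\op^2I$ is equivalent to $e^{G(y)/2}e^{G(u-y)}e^{G(y)/2}\preceq\|M\|_\op^2e^{G(u)}$. Take the trace against $\sigma$ and apply Jensen's inequality in the state $\sigma_y$. This gives
\begin{equation}\label{eq:support}
\Psi(y)+(u-y)\cdot v(y)-\tfrac3{16}\|y\|^2\le\Psi(u)+\tfrac3{16}\|u\|^2 .
\end{equation}
Let $\varphi(u)$ be the supremum over $y$ of the left side. It is a supremum of affine functions with slopes of norm at most $\sqrt{t\Delta}$. The upper bound on $\varphi$ is \eqref{eq:support}, and the two lower bounds follow by taking $y=u$ and $y=0$.
\end{proof}

The next lemma contains all further use of quantum mechanics in this section.

\begin{lemma}[four properties of segments]\label{lem:segments}
\leavevmode
\begin{enumerate}
\item[(i)] For every earlier history and every $u$, $\sum_{x_J}\pi_Je^{\varphi_J(u)}\le e^{\|u\|^2}$.
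\item[(ii)] Let $\zeta$ be a function of the outcomes up to the end of $J$. If $\sum_{x_J}\pi_Je^{\zeta}\le a$ for every earlier history, then $\E\zeta\le\log(aD)$.
\item[(iii)] Let $J_1,J_2$ be the first and second halves of $J$. There is a random variable $\xi\ge0$ with $\E\xi\le3\log D$ such that, almost surely, for all $u$,
\[
\varphi_J(u)\le\xi+\varphi_{J_1}(u/\sqrt2)+\varphi_{J_2}(u/\sqrt2)+\|u\|^2 .
\]
\item[(iv)] For every finite positive measure $\mu$ on $\R^p$ and every $A>1$,
\[
\Big(\int e^{\varphi_J(u)-A\|u\|^2}d\mu(u)\Big)^2\le\iint e^{\varphi_J(u+u')-(A-1)(\|u\|^2+\|u'\|^2)}\,d\mu(u)\,d\mu(u').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sum_{x_J}\pi_J\sigma_J=\rho^{\otimes t}$. Apply \eqref{eq:H1} and Lemma~\ref{lem:convex}, and note that $\frac18+\frac3{16}\le1$.

(ii) Given the earlier history, the true register is in some state $\omega\preceq D\cdot(I/D)$, in tensor product with the unread copies. So the true conditional probability of $x_J$ is at most $D\pi_J(x_J)$. Hence $\E e^\zeta\le aD$, and Jensen's inequality applies. This also shows that $\pi_J>0$ almost surely.

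(iii) The channel that replaces the register by $I/D$ is the average of the $D^2$ conjugations by Pauli strings, one of which is the identity. So $D^2$ times this channel, minus the identity channel, is completely positive. Inserting the channel between $J_1$ and $J_2$ turns the effect $E_J$ into $E_{J_1}\otimes E_{J_2}$. Therefore $E_J\preceq D^2E_{J_1}\otimes E_{J_2}$, that is,
\[
\sigma_J\preceq e^\xi\,\sigma_{J_1}\otimes\sigma_{J_2},\qquad\xi=\log\frac{D^2\pi_{J_1}\pi_{J_2}}{\pi_J}\ge0 .
\]
Since $\sum_{x_J}\pi_Je^\xi\le D^2$, part (ii) gives $\E\xi\le3\log D$. Taking the trace against the positive operator $e^{G_J(u)}=e^{G_{J_1}(u/\sqrt2)}\otimes e^{G_{J_2}(u/\sqrt2)}$ gives
\[
\Psi_J(u)\le\xi+\Psi_{J_1}(u/\sqrt2)+\Psi_{J_2}(u/\sqrt2).
\]
Passing from $\Psi$ to $\varphi$ costs at most $\frac38\|u\|^2$.

(iv) Drop the subscript and write $S=\|u\|^2+\|u'\|^2$. We have $e^{G(u)}e^{G(u')}=e^{G(u+u')/2}Me^{G(u+u')/2}$ with
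\[
M=\big[e^{-G(u+u')/2}e^{G(u)}e^{G(u'-u)/2}\big]\big[e^{G(u-u')/2}e^{G(u')}e^{-G(u+u')/2}\big].
\]
Applying \eqref{eq:H2} to each bracket gives $\|M\|_\op\le e^{S/4}$. Hence
\[
\big|\Tr\big(\sigma e^{G(u)}e^{G(u')}\big)\big|\le e^{\Psi(u+u')+S/4}\le e^{\varphi(u+u')+5S/8}.
\]
Let $Z=\int e^{G(u)-(A-3/16)\|u\|^2}d\mu(u)$, a positive operator. The left side of (iv) is at most $(\Tr\sigma Z)^2\le\Tr\sigma Z^2$. Expand $Z^2$ as a double integral and use $\frac58+\frac3{16}\le1$.
\end{proof}

\subsection{Two functionals}

For $s>0$ let $\Sub(s)$ be the set of positive measures $\mu$ on $\R^p$ with
\[
\int e^{z\cdot u}\,d\mu(u)\le e^{s\|z\|^2}\qquad\text{for all }z\in\R^p.
\]
Such a measure has mass at most $1$, and it has mean zero if its mass is $1$. For a convex Lipschitz function $\varphi$ with $\varphi(0)=0$, and for $\Lambda,A>0$, define
\[
f(\varphi;\Lambda)=\sup_u\big[\varphi(u)-\Lambda\|u\|^2\big],\qquad
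W(\varphi;A,s)=\sup_{\mu\in\Sub(s)}\log\int e^{\varphi(u)-A\|u\|^2}d\mu(u).
\]
Both are finite and nonnegative. The first tests $\varphi$ in its best direction and will bound the score. The second tests $\varphi$ in a subgaussian random direction, with a much smaller penalty. It will bound how well a later segment can align with an earlier one.

\begin{lemma}[raising the exponent]\label{lem:tail}
Let $0<\delta<1$ and $s\le\delta^2/(32\Lambda)$, and write $f=f(\varphi;\Lambda)$, $W=W(\varphi;A,s)$. Put
\[
A'=\frac A{1-\delta},\qquad s'=\frac{(1-\delta)^2}{1+\delta}\,s,\qquad h(u)=\varphi(u)-A'\|u\|^2 .
\]
Then $\int e^{4h}\,d\mu\le2e^{4(W+\delta f)}$ for every $\mu\in\Sub(s')$.
\end{lemma}

\begin{proof}
For $a\ge0$ let $\Omega=\{h\ge W+\delta f+a\}$. We show that $\mu(\Omega)\le e^{-8a}$. The lemma follows, since then $\int e^{4(h-W-\delta f)}d\mu\le1+\int_0^\infty4e^{4a}e^{-8a}\,da=2$.

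Suppose $\mu(\Omega)=e^{-\gamma}>0$, and put
\[
k(z)=\gamma+\log\int_\Omega e^{z\cdot u}d\mu(u),\qquad s''=(1+\delta)s'=(1-\delta)^2s .
\]
The continuous function $k(z)-s''\|z\|^2$ vanishes at $0$ and is at most $\gamma-\delta s'\|z\|^2$. So it has a maximiser $z_0$, and $\|z_0\|^2\le\gamma/(\delta s')$. The vector $u_0=2s''z_0$ therefore satisfies
\[
\|u_0\|^2\le4(1+\delta)s''\gamma/\delta\le4s\gamma/\delta .
\]

Let $U$ be a random vector with law proportional to $1_\Omega(u)e^{z_0\cdot u}d\mu(u)$; in this proof $\E$ refers to $U$. By maximality of $z_0$,
\[
\log\E e^{z\cdot(U-u_0)}=k(z_0+z)-k(z_0)-2s''z\cdot z_0\le s''\|z\|^2 .
\]
Thus $Y=(U-u_0)/(1-\delta)$ has its law in $\Sub(s)$. In particular $\E Y=0$, and $\E[\varphi(Y)-A\|Y\|^2]\le W$ by Jensen's inequality. Convexity and the definition of $f$ give
\[
\varphi(U)\le(1-\delta)\varphi(Y)+\delta\varphi(u_0/\delta)\le(1-\delta)\varphi(Y)+\delta f+\Lambda\|u_0\|^2/\delta,
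\]
and the last term is at most $4\Lambda s\gamma/\delta^2\le\gamma/8$. Since $\E Y=0$, we also have $A'\E\|U\|^2\ge(1-\delta)A\,\E\|Y\|^2$. Finally $U$ takes its values in $\Omega$, so
\[
W+\delta f+a\le\E h(U)\le(1-\delta)W+\delta f+\gamma/8 .
\]
As $W\ge0$, this gives $\gamma\ge8a$.
\end{proof}

\subsection{The induction}

Set $\delta=1/(10n)$. For the levels $0\le\ell\le n$ define
\[
\Lambda_\ell=\delta^{-4}+\ell,\qquad A_0=1,\quad A_{\ell+1}=\frac{A_\ell}{1-\delta}+4,\qquad
s_0=\frac{\delta^6}{64},\quad s_{\ell+1}=\frac{(1-\delta)^2}{1+\delta}\,s_\ell .
\]
Put $\kappa=\delta^3/16$. Bernoulli's inequality gives $A_\ell\le\frac{10}9(1+4n)$ and $s_\ell\ge0.7s_0$. Hence at every level
\begin{equation}\label{eq:params}
\delta^{-4}\le\Lambda_\ell\le2\delta^{-4},\qquad A_\ell\le1/\delta,\qquad\kappa^2\le s_\ell\le\delta^2/(32\Lambda_\ell).
\end{equation}
For an interval $J$ of length $2^\ell$ write $f_J=f(\varphi_J;\Lambda_\ell)$ and $W_J=W(\varphi_J;A_\ell,s_\ell)$. These are bounded random variables. In the next two lemmas $J$ has length $2^{\ell+1}$, the subscripts $1,2$ stand for its halves, and $\xi$ is as in Lemma~\ref{lem:segments}(iii).

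\begin{lemma}[the step for $W$]\label{lem:W}
Almost surely, $W_J\le\frac12(W_1+W_2)+\frac\delta2(f_1+f_2)+\frac12\xi+1$.
\end{lemma}

\begin{proof}
Let $\mu\in\Sub(s_{\ell+1})$, $A'=A_\ell/(1-\delta)$ and $h_i=\varphi_i-A'\|\cdot\|^2$. With $w=(u+u')/\sqrt2$, Lemma~\ref{lem:segments}(iii) gives
\[
\varphi_J(u+u')\le\xi+h_1(w)+h_2(w)+2A'u\cdot u'+(A'+2)(\|u\|^2+\|u'\|^2).
\]
Since $A_{\ell+1}=A'+4$, Lemma~\ref{lem:segments}(iv) yields
\[
\Big(\int e^{\varphi_J(u)-A_{\ell+1}\|u\|^2}d\mu\Big)^2\le e^\xi\iint e^{h_1(w)}\,e^{h_2(w)}\,e^{2A'u\cdot u'-\|u\|^2}\,d\mu(u)\,d\mu(u').
\]
Apply H\"older's inequality with exponents $4,4,2$. The image of $\mu\otimes\mu$ under $(u,u')\mapsto w$ lies in $\Sub(s_{\ell+1})$. By Lemma~\ref{lem:tail}, the factor $e^{h_i(w)}$ therefore has $L^4$ norm at most $2^{1/4}e^{W_i+\delta f_i}$. For the third factor, integrating first over $u'$ and using \eqref{eq:params},
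\[
\iint e^{4A'u\cdot u'-2\|u\|^2}d\mu(u)\,d\mu(u')\le\int e^{(16A'^2s_{\ell+1}-2)\|u\|^2}d\mu(u)\le1 .
\]
Take logarithms, divide by $2$, and take the supremum over $\mu$.
\end{proof}

\begin{lemma}[the step for $f$]\label{lem:f}
$\E f_J\le\frac12\E(f_1+f_2)+\delta\,\E f_2+4\delta\,\E W_1+3.4\log D$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_\ell$ and $A=A_\ell$. By Lemma~\ref{lem:segments}(iii) and $\Lambda_{\ell+1}=\Lambda+1$,
\[
f_J\le\xi+\max_w\big[\varphi_1(w)+\varphi_2(w)-2\Lambda\|w\|^2\big].
\]
Choose a maximiser $w$ and subgradients $v_i$ of $\varphi_i$ at $w$, and put $\gamma_i=w\cdot v_i-\varphi_i(w)$. These are bounded functions of the outcomes of both halves, defined whenever $\pi_1\pi_2>0$. They satisfy
\begin{equation}\label{eq:minorant}
u\cdot v_i-\gamma_i\le\varphi_i(u)\qquad\text{for all }u .
\end{equation}
Taking $u=0$ and $u=v_i/(2\Lambda)$ gives $\gamma_i\ge0$ and $\|v_i\|^2/(4\Lambda)\le f_i+\gamma_i$. The maximum above equals $w\cdot(v_1+v_2)-2\Lambda\|w\|^2-\gamma_1-\gamma_2$, so
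\begin{equation}\label{eq:fstep}
f_J\le\xi+\frac{\|v_1+v_2\|^2}{8\Lambda}-\gamma_1-\gamma_2
\le\xi+\frac{f_1+f_2}2-\frac{\gamma_1+\gamma_2}2+\frac{v_1\cdot v_2}{4\Lambda}.
\end{equation}

To bound the last term, fix all outcomes up to the end of $J_1$. Then $\varphi_1$ and $W_1$ are fixed, while $v_2$ and $\gamma_2$ are functions of $x_{J_2}$. Let $\mu$ be the measure that puts mass $\pi_2e^{-\gamma_2}$ at the point $\kappa v_2$, for each outcome $x_{J_2}$. By \eqref{eq:minorant} and Lemma~\ref{lem:segments}(i),
\[
\int e^{z\cdot u}d\mu(u)=\sum_{x_{J_2}}\pi_2e^{\kappa z\cdot v_2-\gamma_2}\le\sum_{x_{J_2}}\pi_2e^{\varphi_2(\kappa z)}\le e^{\kappa^2\|z\|^2}.
\]
So $\mu\in\Sub(s_\ell)$. By the definition of $W_1$, the variable
\[
\zeta=\varphi_1(\kappa v_2)-A\kappa^2\|v_2\|^2-\gamma_2-W_1
\]
satisfies $\sum_{x_{J_2}}\pi_2e^\zeta\le1$. Lemma~\ref{lem:segments}(ii) gives $\E\zeta\le\log D$.

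By \eqref{eq:minorant}, $\kappa v_1\cdot v_2\le\varphi_1(\kappa v_2)+\gamma_1$ for every outcome. Moreover $1/(4\Lambda\kappa)\le4\delta$ and $A\kappa\le\delta$ by \eqref{eq:params}. Therefore
\[
\E\,\frac{v_1\cdot v_2}{4\Lambda}\le4\delta\big(\log D+\E(\gamma_1+\gamma_2+W_1)\big)+\delta\,\E(f_2+\gamma_2).
\]
Substitute this into the expectation of \eqref{eq:fstep}. Since $5\delta\le\frac12$, the terms in $\gamma_1,\gamma_2$ have nonpositive coefficients and may be dropped. The terms in $\log D$ add up to at most $(3+4\delta)\log D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $\Phi_\ell$ be the maximum of $\E(f_J+W_J)$ over the dyadic intervals of length $2^\ell$. At level $0$ we have $\varphi_J(u)\le\sqrt\Delta\|u\|$, so $\Phi_0\le\Delta/2$. Lemmas~\ref{lem:W} and~\ref{lem:f}, with $4.9\log D\le4q$, give
\[
\Phi_{\ell+1}\le(1+6\delta)\Phi_\ell+4q+1 .
\]
Since $(1+6\delta)^n<2$, we obtain $\Phi_n\le\Delta+8n(q+1)$.

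For the whole interval $J$, the bound $\varphi_J(u)\ge u\cdot v_J$ implies $\|v_J\|^2\le4\Lambda_nf_J$. Hence
\[
\tr\FI=N\,\E\|v_J\|^2\le8(10n)^4N\big(\Delta+8n(q+1)\big).\qedhere
\]
\end{proof}

\section{At the maximally mixed state: a dimension-free constant}\label{sec:lower}

For the family \eqref{eq:family}, Corollary~\ref{cor:universal} gives a budget of order $m(q+1)$ per copy. At $q=m$ this is no better than the quantum Fisher information. We now show that the admissible constant does not in fact depend on $m$.

For a Hermitian antisymmetric $2m\times2m$ matrix $X$ put $Q(X)=\frac14\sum_{a,b}X_{ab}c_ac_b$. These operators are exactly the $K_u$: if $U$ is the real antisymmetric matrix with entries $u_{ab}$ above the diagonal, then $K_u=Q(X)$ for $X=2iU$, and $\|X\|_F^2=8\|u\|^2$. By the normal form, $Q(X)$ is traceless and its largest eigenvalue is $\frac14\|X\|_1$. We write $\mathsf s_1(g)\ge\mathsf s_2(g)\ge\cdots$ for singular values.

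\begin{lemma}[products of Gaussian operators]\label{lem:spin}
Let $X_1,\dots,X_k$ be Hermitian and antisymmetric, $M=e^{Q(X_1)}\cdots e^{Q(X_k)}$ and $g=e^{X_1}\cdots e^{X_k}$. Then $H=\log(g^\dagger g)$ is Hermitian and antisymmetric, and
\[
M^\dagger M=e^{Q(H)},\qquad\|M\|_\op^2=\prod_{j=1}^{2m}\max\{1,\mathsf s_j(g)\}.
\]
\end{lemma}

\begin{proof}
The matrix $g^\dagger g$ is positive definite and its transpose is its inverse, which gives the claim about $H$. For $c(v)=\sum_av_ac_a$ the anticommutation relations give $[Q(X),c(v)]=c(Xv)$. So conjugation by $M^\dagger M$ and conjugation by $e^{Q(H)}$ both send $c(v)$ to $c(g^\dagger gv)$. The Majoranas generate all operators on Fock space, so the two are proportional. Both are positive with determinant $1$, so they are equal. The eigenvalues $2\log\mathsf s_j(g)$ of $H$ are symmetric about $0$, whence $\frac14\|H\|_1=\sum_j\log\max\{1,\mathsf s_j(g)\}$.
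\end{proof}

\begin{lemma}[the fermionic constants]\label{lem:fermion}
In the family \eqref{eq:family} with $\|\theta\|\le r_0$, we have $\Delta\le8m$, and $b=300$ is admissible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:whiten}, $\|R(u)\|_\op\le2\sqrt m\,\|\mathcal Tu\|$, so $\Delta\le8m$. The scalar terms of $R$ are linear in $u$ and cancel in \eqref{eq:H2}. Since $\|\mathcal T\|_\op^2\le2$, it suffices to prove
\begin{gather}
\log\Tr(\rho_\theta e^{K_u})\le\Tr(\rho_\theta K_u)+\|u\|^2,\label{eq:F1}\\
\log\|e^{K_{u_1}}e^{K_{u_2}}e^{K_{u_3}}\|_\op\le150\sum_i\|u_i\|^2\qquad\text{if }u_1+u_2+u_3=0.\label{eq:F2}
\end{gather}

\emph{Fluctuations.} The second derivative of $s\mapsto\log\Tr(\rho_\theta e^{sK_u})$ is the variance of $K_u$ in the state proportional to $e^{sK_u/2}e^{K_\theta}e^{sK_u/2}$. By Lemma~\ref{lem:spin} this state belongs to the family \eqref{eq:family}. In its normal frame it is a product over the modes. A product of distinct Majoranas then has mean zero unless its indices form a union of pairs $\{2j-1,2j\}$.

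Consider the symmetrised covariance matrix of the quadratics in this frame. Distinct quadratics that share an index anticommute, and one of them has mean zero, so their covariance vanishes. Distinct $B_{2j-1,2j}$ are independent. Thus $B_{ab}$ is correlated only with itself and with the quadratic whose indices are the partners of $a$ and $b$. Each row has at most two nonzero entries, of modulus at most $1$. The variance of $K_u$ is therefore at most $2\|u\|^2$, and Taylor's formula gives \eqref{eq:F1}.

\emph{Triple products.} Write $K_{u_i}=Q(X_i)$ and $S=\sum_i\|X_i\|_F^2=8\sum_i\|u_i\|^2$. Split $X_i=X_i'+X_i''$ spectrally, with $X_i''$ carrying the eigenvalues of modulus greater than $1$. Then
\[
\|X_i'\|_\op\le1,\qquad r:=\sum_i\operatorname{rank}X_i''\le S,\qquad\sum_i\|X_i''\|_1\le S .
\]
Let $g=e^{X_1}e^{X_2}e^{X_3}$ and $g_z=e^{zX_1'}e^{zX_2'}e^{zX_3'}$. The derivative of $g_z$ at $0$ is $\sum_iX_i'=-\sum_iX_i''$. On $[0,1]$ its second derivative has trace norm at most $e^3(\sum_i\|X_i\|_F)^2\le3e^3S$, by H\"older's inequality. Hence
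\[
\|g_1-I\|_1\le S+\tfrac32e^3S\le32S .
\]

The difference $g-g_1$ has rank at most $r$. Weyl's inequalities \cite{Bha97} give $\mathsf s_{r+j}(g)\le\mathsf s_j(g_1)\le1+\mathsf s_j(g_1-I)$, so
\[
\prod_{j>r}\max\{1,\mathsf s_j(g)\}\le e^{32S}.
\]
For $k\le\min\{r,2m\}$, submultiplicativity of the norm on the $k$-th exterior power gives
\[
\prod_{j\le k}\mathsf s_j(g)\le\prod_i\prod_{j\le k}\mathsf s_j(e^{X_i})\le\exp\Big(\sqrt k\sum_i\|X_i\|_F\Big)\le e^{2S}.
\]
By Lemma~\ref{lem:spin}, the left side of \eqref{eq:F2} is at most $17S=136\sum_i\|u_i\|^2$.
\end{proof}

\begin{theorem}[lower bound for every memory size]\label{thm:lower}
Let $m\ge1$ and $q\ge0$. In the family \eqref{eq:family}, every $q$-qubit protocol on $N$ copies satisfies
\[
\tr\FI(\theta)=O\big(N(m+q)\log^5(2N)\big)\qquad\text{for all }\|\theta\|\le r_0 .
\]
If $0<\eps\le1/3600$ and the protocol learns $\{\rho_\theta:\|\theta\|\le120\sqrt3\,\eps\}$ to accuracy $\eps$, then
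\[
N=\Omega\Big(\frac{m^4}{\eps^2\min\{m+q,m^2\}\,\log^5(m/\eps)}\Big).
\]
The constants are absolute. The bound holds on every class containing this family, in particular on all Gaussian states and on $\Gc$ for $c\le1-\tanh(120\sqrt3\,\eps)$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:budget} with Lemma~\ref{lem:fermion}. Since $p\ge m^2$, Lemma~\ref{lem:vantrees} then gives
\[
N(m+q)\log^5(2N)=\Omega(m^4/\eps^2).
\]
If $N\ge m^4/\eps^2$ there is nothing to prove. Otherwise $\log(2N)=O(L)$, which settles the case $m+q\le m^2$. The remaining case follows from the second inequality of Lemma~\ref{lem:vantrees}.
\end{proof}

\begin{corollary}[covariance matrices]\label{cor:cov}
Let $0<\eps\le1/3600$. To estimate the covariance of an arbitrary $m$-mode state to Frobenius error $\eps$ with probability $2/3$, a $q$-qubit protocol needs $\Omega(m^4/(\eps^2q_*L^5))$ copies, and $O(m^4/(\eps^2q_*))$ suffice.
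\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:blocks}. For the lower bound, project the estimate onto the convex set of covariance matrices, which does not increase its error. By \cite[Cor.~7.2]{Rub26a}, Gaussian states satisfy $\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le\sqrt{2/c}\,\|\Gamma-\Gamma'\|_F$ whenever $\|\Gamma\|_\op\le1-c$. The hard family has this property with $c=\frac12$. So the projected estimate learns it to accuracy $\eps$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Up to the pure boundary: a matching protocol}\label{sec:upper}

Near pure states a Frobenius estimate of the covariance is not enough, because small occupations must be known more accurately than large ones. We use the memory to estimate occupations with an error that shrinks with their size.

\subsection{Pointers}

For modes $a_1,\dots,a_m$ let $\Nn_{jk}=\Tr(\rho\,a_k^\dagger a_j)$ be the occupation matrix, and let $\Nn_V$ be its compression to a subspace $V\subset\C^m$.

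\begin{lemma}[one scale]\label{lem:pointer}
Let $V\subset\C^m$, $0<\nu\le1$, and let $t\ge\max\{2,m^2,1/\nu\}$ be an integer. There is a $q$-qubit protocol on $O(t\,m^2\log t/q_*)$ copies that outputs a Hermitian matrix $M$ on $V$ with the following property. If $\|\Nn_V\|_F\le\sqrt m\,\nu$, then
\[
\Prob\big(\|M-\Nn_V\|_F^2>\alpha\nu\big)\le\frac{51m^2}{\alpha t}\qquad\text{for all }0<\alpha\le1 .
\]
\end{lemma}

\begin{proof}
After a change of basis, $V$ is spanned by the first $m'\le m$ modes. Let $h$ range over the orthonormal basis $e_{jj}$, $(e_{jk}+e_{kj})/\sqrt2$, $i(e_{jk}-e_{kj})/\sqrt2$ of the Hermitian matrices on $V$. Put $O_h=\sum_{j,k}h_{jk}a_j^\dagger a_k$. Then $\|O_h\|_\op\le1$, and the numbers $o_h=\Tr\rho O_h=\tr(h\Nn_V)$ are the coordinates of $\Nn_V$.

Colour the edges of the complete graph on the $m'$ modes with at most $m'$ matchings. This partitions the basis into at most $2m'+1\le3m$ \emph{layers}, each of at most $m$ matrices with disjoint supports. Within a layer the $O_h$ commute, and
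\begin{equation}\label{eq:layer}
\sum_hh^2\preceq I,\qquad\sum_hO_h^2\preceq\sum_{j\le m'}a_j^\dagger a_j .
\end{equation}
The last operator has mean $\tr\Nn_V\le m\nu$.

Let $k=\lfloor q/(m\lceil8\log_2t\rceil)\rfloor$. If $k=0$, measure each layer directly on $t$ copies and take sample means. By \eqref{eq:layer}, $\E\|M-\Nn_V\|_F^2\le3m^2\nu/t$, and Markov's inequality gives the claim. The $3mt$ copies are within the stated count, because $q_*=O(m\log t)$ in this case.

If $k\ge1$, group the layers into at most $\lceil3m/k\rceil=O(m^2\log t/q_*)$ batches of at most $k$ layers. We spend $t$ copies on each batch.

\emph{An ideal batch.} Suppose the batch has $k'$ layers. For each $h$ in it take an oscillator with position $y_h$ and momentum $z_h$. Prepare it in the centred pure Gaussian state with $\langle z_h^2\rangle=1/(t\nu)$ and $\langle y_h^2\rangle=t\nu/4$. Couple each of the $t$ copies to the oscillators by $e^{-iH(z)}$, where $H(z)=\sum_hz_hO_h$, and discard the copy. Finally measure the positions and set $\hat o_h=y_h/t$.

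The momenta are conserved. In the momentum representation $y_h=i\partial/\partial z_h$, so by Duhamel's formula the final position operator is
\[
y_h+\sum_{i=1}^t\tilde O_h(z)^{(i)},\qquad\tilde O_h(z)=\int_0^1e^{isH(z)}O_he^{-isH(z)}\,ds .
\]
For fixed $z$ the copies are independent, and therefore
\begin{equation}\label{eq:mse}
\E(\hat o_h-o_h)^2\le\frac\nu{2t}+\frac2t\,\E_z\Tr\rho\,\tilde O_h(z)^2+2\,\E_z\big(\Tr\rho\,\tilde O_h(z)-o_h\big)^2 .
\end{equation}

The square is operator convex, and $H(z)$ conserves the particle number in $V$. So \eqref{eq:layer} gives $\sum_h\Tr\rho\,\tilde O_h(z)^2\le k'm\nu$. For the last term put $P=\sum_hz_hh$. Then $\Tr\rho\,\tilde O_h(z)$ is the $h$-coordinate of $\int_0^1e^{-isP}\Nn_Ve^{isP}ds$. This matrix is within $\|[P,\Nn_V]\|_F\le2\|P\Nn_V\|_F$ of $\Nn_V$ in Frobenius norm, and by \eqref{eq:layer},
\[
\E_z\|P\Nn_V\|_F^2\le\frac{k'}{t\nu}\|\Nn_V\|_F^2\le\frac{k'm\nu}t .
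\]
The sum of \eqref{eq:mse} over the batch is thus at most $(\frac12+2+8)k'm\nu/t$. Summing over the batches, $M=\sum_h\hat o_hh$ satisfies $\E\|M-\Nn_V\|_F^2\le33m^2\nu/t$.

\emph{Finite memory.} After any number of steps of an ideal batch, $\langle z_h^2\rangle\le1$ and $\langle y_h^2\rangle\le t/2+2t^2$. So each oscillator has mean excitation number at most $2t^2$. Let $\Pi$ project onto fewer than $t^8$ excitations in every oscillator of the batch. Its range fits in $km\lceil8\log_2t\rceil\le q$ qubits. The actual protocol measures $\{\Pi,I-\Pi\}$ after the preparation and after each copy, and aborts on $I-\Pi$.

Purify the copies. There are at most $m^2$ oscillators, so by Markov's inequality $I-\Pi$ applied to any of the ideal state vectors has norm at most $\sqrt2\,m/t^3$. By telescoping, the final unnormalised vector is within $(t+1)\sqrt2\,m/t^3\le3m/t^2$ of the ideal one. The outcome law of the batch thus changes by at most $6m/t^2$ in total variation. Over at most $3m$ batches the change is at most $18m^2/t^2$. Adding the Markov bound $33m^2/(\alpha t)$ for the ideal protocol completes the proof.
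\end{proof}

\subsection{A \texorpdfstring{$\chi^2$}{chi-squared} bound on the trace distance}

For a covariance $\Gamma$ put $\mathsf C=\frac12(I+i\Gamma)$, so that $0\preceq\mathsf C\preceq I$. In the orthonormal basis of $\C^{2m}$ belonging to modes $a_1,\dots,a_m$ it has the block form
\begin{equation}\label{eq:block}
\mathsf C=\begin{pmatrix}\Nn&\mathsf A\\\mathsf A^\dagger&I-\Nn^T\end{pmatrix},\qquad\mathsf A_{jk}=\Tr(\rho\,a_ka_j).
\end{equation}

\begin{lemma}\label{lem:chi}
Let $\rho,\hat\rho$ be Gaussian states with matrices $\mathsf C,\hat{\mathsf C}$, where $\hat{\mathsf C}$ has eigenvalues $d_j>0$. In an eigenbasis of $\hat{\mathsf C}$ put
\[
\chi^2=\sum_{j,k}\frac{|(\mathsf C-\hat{\mathsf C})_{jk}|^2}{d_j+d_k}.
\]
Then $T(\rho,\hat\rho)\le5\chi$.
\end{lemma}

\begin{proof}
Put $Y_{jk}=(\mathsf C-\hat{\mathsf C})_{jk}\sqrt{d_k}/(d_j+d_k)$. Then $\|Y\|_F^2=\chi^2/2$ and
\[
(\hat{\mathsf C}^{1/2}+Y)(\hat{\mathsf C}^{1/2}+Y)^\dagger=\mathsf C+YY^\dagger .
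\]
The Araki--Yamagami inequality $\||X|-|X'|\|_F\le\sqrt2\|X-X'\|_F$ \cite{AY81} shows that $(\mathsf C+YY^\dagger)^{1/2}$ is within $\sqrt2\|Y\|_F$ of $\hat{\mathsf C}^{1/2}$. The Powers--St\o rmer inequality $\|X^{1/2}-X'^{1/2}\|_F^2\le\|X-X'\|_1$ for positive matrices \cite{PS70} shows that it is within $\|Y\|_F$ of $\mathsf C^{1/2}$. Hence $\eta:=\|\mathsf C^{1/2}-\hat{\mathsf C}^{1/2}\|_F$ satisfies $\eta^2\le3\chi^2$.

The state $\rho$ has a Gaussian purification with covariance
\[
\Gamma^\sharp=\begin{pmatrix}\Gamma&\Sigma\\-\Sigma&-\Gamma\end{pmatrix},\qquad\Sigma=(I+\Gamma^2)^{1/2}=2\,\mathsf C^{1/2}(I-\mathsf C)^{1/2},
\]
and likewise $\hat\rho$. In the Majorana basis $I-\mathsf C$ is the complex conjugate of $\mathsf C$. So $\|\Gamma-\hat\Gamma\|_F\le4\eta$ and $\|\Sigma-\hat\Sigma\|_F\le4\eta$, and $\|\Gamma^\sharp-\hat\Gamma^\sharp\|_F^2\le64\eta^2$.

The first purification is the vacuum of its own normal modes. The mean number of particles of these modes in the second purification is $\frac18\|\Gamma^\sharp-\hat\Gamma^\sharp\|_F^2$. By Markov's inequality this bounds one minus the squared overlap, which is the squared trace distance of the two pure states. Tracing out the added modes gives $T(\rho,\hat\rho)^2\le8\eta^2\le24\chi^2$.
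\end{proof}

\subsection{The theorem}

\begin{theorem}[the tradeoff]\label{thm:upper}
Let $m\ge1$, $q\ge0$ and $0<\eps\le1/3600$. There is a $q$-qubit protocol that learns every $m$-mode fermionic Gaussian state to accuracy $\eps$ from
\[
O\Big(\frac{m^4\log^4(m/\eps)}{\eps^2\min\{m+q,m^2\}}\Big)
\]
copies. With Theorem~\ref{thm:lower}, the optimal number of copies is $m^4/(\eps^2\min\{m+q,m^2\})$ up to powers of $\log(m/\eps)$.
\end{theorem}

\begin{proof}
Put $\nu_i=2^{-i}$, and let $S=O(L)$ be the least integer with $\nu_S\le\eps^2/(225m)$. Set $\alpha=\eps^2/(3600S)$ and $t=\lceil510Sm^2/\alpha\rceil$. For $i<S$ we have $\nu_i\ge16\alpha/m\ge1/t$.

\emph{The frame.} By Lemma~\ref{lem:blocks}, $O(m^4/(\alpha q_*))$ copies give a real antisymmetric $\bar\Gamma$ with $\|\bar\Gamma-\Gamma\|_F^2\le\alpha$, except with probability $0.1$. Choose normal modes $a_1,\dots,a_m$ for $\bar\Gamma$. Exchange $a_j$ and $a_j^\dagger$ where necessary, so that every estimated occupation is at most $\frac12$. The estimated pairing block is zero in this frame. So the true blocks in \eqref{eq:block} satisfy
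\[
\|\mathsf A\|_F^2\le\alpha,\qquad0\preceq\Nn\preceq0.6\,I .
\]

\emph{Peeling.} Start with $V_0=\C^m$. For $i=0,\dots,S-1$, run Lemma~\ref{lem:pointer} on $V_i$ with $\nu=\nu_i$. Let $M_i$ be the Frobenius projection of its output onto $\{0\preceq M\preceq0.6I\}$. Let $V_{i+1}\subset V_i$ be the span of the eigenvectors of $M_i$ with eigenvalue at most $\nu_i/4$, and let $U_i$ be its orthogonal complement in $V_i$. Stages with $V_i=0$ are skipped.

We claim that $\|\Nn_{V_i}\|_F\le\sqrt m\,\nu_i$ throughout. This holds for $i=0$. If it holds for $i$, then $\|M_i-\Nn_{V_i}\|_F^2\le\alpha\nu_i$ except with probability $0.1/S$, and in that case
\[
\|\Nn_{V_{i+1}}\|_F\le\sqrt m\,\nu_i/4+\sqrt{\alpha\nu_i}\le\sqrt m\,\nu_{i+1}.
\]
So the frame and all $S$ stages succeed with probability at least $0.8$. We assume this from now on.

\emph{Output.} Return the Gaussian state $\hat\rho$ with zero pairing block and occupation matrix
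\[
\hat\Nn=\bigoplus_{i<S}M_i|_{U_i}\ \oplus\ \nu_SI_{V_S}.
\]
It satisfies $0\prec\hat\Nn\preceq0.6I$.

\emph{Error.} We bound $\chi^2$ in an eigenbasis adapted to this direct sum. Consider the entries of $\Nn-\hat\Nn$ with both indices in $V_i$ and at least one in $U_i$. On these entries $\hat\Nn$ agrees with $M_i$, so their squared moduli sum to at most $\alpha\nu_i$. Their denominators are at least $\nu_i/4$. On $V_S$ the squared moduli sum to at most $2m\nu_S^2$, and the denominators equal $2\nu_S$. The upper left block of \eqref{eq:block} therefore contributes at most
\[
4S\alpha+m\nu_S\le\eps^2/100 .
\]

The same estimates give $\|\Nn-\hat\Nn\|_F^2\le\eps^2/100$. The denominators are at least $0.8$ in the lower right block and at least $0.4$ in the two off-diagonal blocks. Altogether
\[
\chi^2\le\frac{\eps^2}{100}+\frac{\eps^2}{80}+5\alpha\le\frac{\eps^2}{25},
\]
and Lemma~\ref{lem:chi} gives $T(\rho,\hat\rho)\le\eps$.

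\emph{Count.} The stages run one after another on the same register. Since $t=O(m^2L^2/\eps^2)$, the peeling uses $O(S\,t\,m^2\log t/q_*)=O(m^4L^4/(\eps^2q_*))$ copies. This dominates the cost of the frame.
\end{proof}

\begin{remark}[hot and cold states change places]
For blocks of $k$ copies the vacuum is harder than the maximally mixed state, with gain $\sqrt k$ against $k$ \cite{Rub26b,Rub26c}. When the resource is counted in qubits the order can be reversed. The protocol of \cite[Thm.~5.9]{Rub26b} for number-conserving states of bounded fugacity trace only has to store copies found to contain one particle, at $\lceil\log_2m\rceil$ qubits each. With $q=m$ it can form groups of about $m/\log m$ such copies, and it then uses $O(m^{5/2}\sqrt{\log m}/\eps^2)$ copies. With the same memory, the states near $I/2^m$ need $\Omega(m^3/(\eps^2L^5))$.
\end{remark}

\section{Open questions}\label{sec:open}

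\begin{question}[the logarithms]
Our bounds differ by a factor $L^5$ on $\Gc$ for fixed $c$, and by $L^9$ on all Gaussian states. The factor $\log^5(2N)$ in Theorem~\ref{thm:budget} also means that the theorem says nothing about the limit $N\to\infty$ at fixed $m$ and $q$. Is the Fisher trace per copy $O(m+q)$ uniformly in $N$, or can a fixed memory gain more from an extremely long run?
\end{question}

\begin{question}[the true single-copy budget]
The constant $\Delta$ can be much larger than the best one-copy Fisher trace, for example near a state of low rank. Does Corollary~\ref{cor:universal} remain true with that trace in place of $\Delta$?
\end{question}

\end{document}
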